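\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}

\def\bZ{\mathbb Z}
\def\bQ{\mathbb Q}
\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cS{\mathcal S}
\def\cT{\mathcal T}
\def\cV{\mathcal V}
\def\sse{\subseteq}
\DeclareMathOperator\supp{supp}
\DeclareMathOperator\rank{rank}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\title{Zero-error list decoding over adder MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the noiseless adder multiple-access channel, $h$ users pick words from a common codebook in $\{0,1\}^n$, and the receiver sees their sum over $\bZ$. The codebook is a $B_h[g]$-code if each sum comes from at most $g$ multisets of codewords. Let $R_h^*[g]$ be the optimal rate. For lists of size $h^{o(1)}$, Gu's random coding bound reaches only half of the entropy upper bound as $h\to\infty$.

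We determine the sum rate $hR_h^*[g]$ up to an additive constant for all $g\ge \log h$. The results are as follows.
\begin{enumerate}
\item For all $h\ge2$ and $g\ge1$, the sum rate lies between $\frac{g}{g+1}F(h)$ and $F(h)+\frac12$, where $F(h)=\frac12\log\frac{\pi h}2+o(1)$ is explicit.
\item For large $h$ and $g\ge C\log h$, with $C$ an absolute constant, a non-uniform random code has sum rate at least $\frac12\log\frac{\pi h}2+\frac19$.
\item For $g=1$ the sum rate is at most $\frac12\log\frac{\pi h}2+o(1)$. Hence, for large $h$, the rate in (2) exceeds the optimal rate of $B_h$-codes.
\end{enumerate}
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Suppose that $h$ users share a codebook $\cC\sse\{0,1\}^n$. Each sends one codeword over the adder multiple-access channel (MAC), which outputs the sum of the $h$ words in $\bZ^n$. A \emph{representation} of $y\in\bZ^n$ is a multiset of $h$ codewords with sum $y$. If no $y$ has more than $g$ representations, then $\cC$ is called a \emph{$B_h[g]$-code}. With such a code the receiver can always produce a list of at most $g$ candidates that contains the transmitted multiset. Put
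\[
R_h^*[g]=\limsup_{n\to\infty}\ \max_{\substack{\cC\sse\{0,1\}^n\\ B_h[g]\text{-code}}}\frac{\log|\cC|}{n}.
\]
Here and below $\log$ has base $2$. We call $hR_h^*[g]$ the sum rate. The case $g=1$ is that of $B_h$-codes, and we write $R_h^*=R_h^*[1]$.

The bounds are expressed through the functions
\[
F(t)=-\log\int_0^1|\cos\pi\theta|^t\,d\theta,\qquad L(t)=\frac12\log\frac{\pi t}{2}.
\]
We have $F(2h)=\log\big(4^h/\binom{2h}h\big)$, and $F(t)=L(t)+o(1)$ as $t\to\infty$.

For every $g$, the sum rate is at most the entropy of the binomial distribution $B(h,\frac12)$, which is $L(h)+\frac12\log e+o(1)$. In the other direction, Poltyrev \cite{Pol87} showed that $R_h^*\ge F(2h)/(2h-1)$, a sum rate of $(\frac14+o(1))\log h$. Gu \cite{Gu18} examined two ways of modifying Poltyrev's random code. The first is to draw the codewords from a non-uniform distribution, and this gives no gain for $B_h$-codes \cite[Theorem 3.3 and Proposition 3.8]{Gu18}. The second is to allow lists. This gives a bound $R_h^*[g]\ge G_h(g)$, where $G_h(g)$ is a minimum over all the ways in which $g+1$ representations can overlap \cite[Theorem 4.4]{Gu18}. We recall it in Section \ref{SecCompare}, where we also see that $hG_h(g)\le(\frac14+o(1))\log h$ whenever $g=h^{o(1)}$.

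Our first result is a bound in closed form.

\begin{thm}\label{ThmUniform}
For all $h\ge2$ and $g\ge1$,
\[
R_h^*[g]\ge\frac{g\,F(h+h/g)}{(g+1)h-1}.
\]
In particular, $hR_h^*[g]\ge\frac g{g+1}F(h)$.
\end{thm}

Our main result is that, once lists are allowed, changing the distribution does help.

\begin{thm}\label{ThmMain}
There are absolute constants $C$ and $h_0$ such that for all $h\ge h_0$ and $g\ge C\log h$,
\[
hR_h^*[g]\ge L(h)+\frac19 .
\]
\end{thm}

Two upper bounds show how these rates compare with the best possible.

\begin{thm}\label{ThmUpper}
\leavevmode
\begin{enumerate}
\item For all $h\ge2$ and $g\ge1$, we have $hR_h^*[g]\le F(2h)\le F(h)+\frac12$.
\item As $h\to\infty$, we have $hR_h^*\le L(h)+o(1)$.
\end{enumerate}
\end{thm}

Theorems \ref{ThmUniform} and \ref{ThmUpper} give $hR_h^*[g]=\frac12\log h+O(1)$ for all $g\ge\log h$. Together with Theorem \ref{ThmMain}, the upper bounds give the following.

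\begin{coro}\label{CoroMain}
As $h\to\infty$, uniformly in $g\ge C\log h$,
\[
\frac19\le hR_h^*[g]-\frac12\log\frac{\pi h}2\le\frac12+o(1)
\qquad\text{and}\qquad
hR_h^*[g]\ge hR_h^*+\frac19-o(1).
\]
\end{coro}

So for large $h$ the sum rate with these lists is known to within $0.39$ bits, and no construction of $B_h$-codes can attain it. For large $h$ our lower bounds improve on $G_h(g)$ for every $g\ge2$ (Corollary \ref{CoroCompare}). For two users we show that $R_2^*[10]>R_2^*$ (Section \ref{SecTwo}). We do not improve the lower bound for $g=1$, where Theorem \ref{ThmUniform} is exactly Poltyrev's bound.

The lower bounds rest on two ideas. First, to destroy a set of equal sums it is enough to destroy any one subspace of the linear relations that it implies. We choose a subspace with the fewest variables per dimension, and for this choice a good anti-concentration bound is available. Second, the rate for long lists is governed by the min-entropy of the channel output, whereas Poltyrev's rate is governed by its collision entropy. The uniform input maximizes the latter but not the former. We gain a constant in min-entropy per coordinate by using noisy rows of a Hadamard matrix of order about $2h$.

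\subsection{Related work}
For $h=2$, Lindstr\"om proved $R_2^*\ge\frac12$ in \cite{Lin69} and $R_2^*\le0.6$ in \cite{Lin72}. Cohen, Litsyn and Z\'emor \cite{CLZ01} lowered the upper bound to $0.5753$. For general $h$, random coding was applied by D'yachkov and Rykov \cite{DR81} and refined by Poltyrev \cite{Pol87}. Upper bounds appear in \cite{DR81,DR83}.

The closest work to ours is \cite{Gu18}. We use its random construction, in which a codeword is a concatenation of independent blocks. Theorem \ref{ThmUpper}(1) is a direct consequence of Polyanskiy's result that the uniform input maximizes the collision entropy \cite[Proposition 3.8]{Gu18}. For Theorem \ref{ThmUpper}(2) we combine his symmetrization argument with the classical method of counting small differences, which goes back to Erd\H os and Tur\'an \cite{ET41}.

In the integers, random $B_h[g]$-sequences were studied by Erd\H os and R\'enyi \cite{ER60} and by Vu \cite{Vu00}. The quantity $((g+1)h-1)/g$ in Theorem \ref{ThmUniform} is also the exponent of Cilleruelo's greedy $B_h[g]$-sequence \cite{Cil17}. Passing to a densest substructure is a standard device for random graphs. Lemma \ref{LemmaAnti} is an inequality of the type introduced by Hal\'asz \cite{Hal77}, and is a fractional variant of a theorem of Ferber, Jain and Zhao \cite[Theorem 1.11]{FJZ18}. Hadamard-type matrices have been used for the adder MAC with separate codebooks since Cantor and Mills \cite{CM66}.

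Gaitan and Madrid \cite{GM25} studied the largest min-entropy of a sum of $h$ independent bits. Theorem 2.2 of their December 2025 preprint asserts that the one-dimensional constant tensorizes. That would give $hR_h^*[g]\le L(h)+o(1)$ for all $g$, in conflict with Theorem \ref{ThmMain}. However, the tensorization step moves a maximum inside a sum, and the assertion fails already for $h=2$ and $n=3$. It predicts an atom of mass at least $(4/9)^3>0.087$, while the largest atom in the example of Section \ref{SecTwo} has mass $2/25=0.08$.

\section{Preliminaries}
\subsection{Definitions}
The min-entropy of a discrete random variable $Y$ is $H_\infty(Y)=-\log\max_y\bP(Y=y)$. For $0<\eta<1$ and $t>0$, put
\[
\phi_\eta(\theta)=|1-\eta+\eta e^{2\pi i\theta}|=\big(1-4\eta(1-\eta)\sin^2\pi\theta\big)^{1/2}
\]
and $F_\eta(t)=-\log\int_0^1\phi_\eta(\theta)^t\,d\theta$. Thus $F=F_{1/2}$.

\begin{lemma}\label{LemmaF}
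Fix $0<\eta<1$.
\begin{enumerate}
\item $F_\eta(t)$ is increasing in $t$, and $F_\eta(t)/t$ is non-increasing.
\item $F_\eta(t)=\frac12\log(2\pi\eta(1-\eta)t)+o(1)$ as $t\to\infty$.
\item $F(2t)\le F(t)+\frac12$ for all $t>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (1) follows from $\phi_\eta\le1$ and the monotonicity of $L^t$-norms. Part (2) is Laplace's method at $\theta=0$. For (3), the Taylor series of $-\ln\cos x$ is a positive combination of $x^2,x^4,\ldots$, so $\cos(\sqrt2x)\le\cos^2x$ when $0\le\sqrt2x\le\pi/2$. Hence $\int_0^{\pi/2}\cos^tx\,dx\le\sqrt2\int_0^{\pi/2}\cos^{2t}x\,dx$.
\end{proof}

\begin{defn}
A \emph{system} is a nonzero subspace $V\sse\bQ^D$, for some $D$. Its support $\supp V$ is the union of the supports of its vectors. We put $d(V)=|\supp V|$ and call $w(V)=d(V)/\dim V$ the \emph{width} of $V$. A system is \emph{balanced} if none of its nonzero subspaces has smaller width.

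Vectors $(v_i)_{i\in\supp V}$ \emph{solve} $V$ if $\sum_ia_iv_i=0$ for all $a\in V$. A code \emph{contains} $V$ if some tuple of distinct codewords solves $V$.
\end{defn}

For each system $V$, fix a nonzero subspace $V^\circ$ of minimum width. Then $V^\circ$ is balanced, $w(V^\circ)\le w(V)$, and a code that contains $V$ also contains $V^\circ$. We write $V_=$ for the span of $(1,-1)$. It is balanced and has width $2$.

\begin{defn}
A \emph{pattern} is a vector in $\bZ_{\ge0}^D$ with coordinate sum $h$. For a set $\cS$ of at least two patterns, $V(\cS)$ is the system spanned by their differences.
\end{defn}

Given several representations of the same vector, we number the distinct codewords that occur in them and record each representation by its vector of multiplicities. This produces a set $\cS$ of patterns, and the code contains $V(\cS)$. Every nonzero subspace of $V(\cS)$ has support of size at least $2$, because its vectors have coordinate sum zero.

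\subsection{Expurgation}
Let $\cA$ be a distribution on $\{0,1\}^{n_0}$. We write $p(V)$ for the probability that independent samples from $\cA$ solve $V$. The next lemma is the usual deletion argument, as in \cite{Pol87,Gu18}.

\begin{lemma}\label{LemmaDelete}
Let $r>0$, and let $\cV$ be a finite family of systems that includes $V_=$. Suppose that every $V\in\cV$ satisfies $d(V)\ge2$ and
\[
p(V)\le2^{-n_0r(d(V)-1)}.
\]
Then, as $n\to\infty$ through multiples of $n_0$, there are codes in $\{0,1\}^n$ of rate at least $r-o(1)$ that contain no member of $\cV$.
\end{lemma}
\begin{proof}
Draw $N=\lfloor2^{rn}/(2|\cV|)\rfloor$ independent words, each made of $n/n_0$ independent samples from $\cA$. For $V\in\cV$, the expected number of tuples of distinct indices whose words solve $V$ is at most
\[
N^{d(V)}p(V)^{n/n_0}\le N(N2^{-rn})^{d(V)-1}\le\frac N{2|\cV|}.
\]
Fix an outcome with at most $N/2$ such tuples in total, and delete one index from each. At least $N/2$ words remain, and they are distinct because $V_=\in\cV$.
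\end{proof}

\subsection{Anti-concentration for balanced systems}
\begin{defn}
A distribution on $\{0,1\}^{n_0}$ is \emph{$\eta$-noisy} if it is obtained from some distribution on $\{0,1\}^{n_0}$ by flipping each coordinate independently with probability $\eta$.
\end{defn}

The uniform distribution is $\frac12$-noisy.

\begin{lemma}\label{LemmaAnti}
Let $V$ be a balanced system with support $\{1,\ldots,d\}$ and width at most $t$. Let the rows of an integer $s\times d$ matrix $A$ form a basis of $V$. If $X_1,\ldots,X_d$ are independent samples from an $\eta$-noisy distribution on $\{0,1\}^{n_0}$, then for all $y_1,\ldots,y_s\in\bZ^{n_0}$,
\[
\bP\Big(\sum_{i}A_{ji}X_i=y_j\text{ for }1\le j\le s\Big)\le2^{-n_0dF_\eta(t)/t}.
\]
In particular, this is an upper bound for $p(V)$.
\end{lemma}
\begin{proof}
Let $w=d/s$, and let $a_1,\ldots,a_d$ be the columns of $A$. For $U\sse\{1,\ldots,d\}$, let $\rank U$ be the rank of $(a_i)_{i\in U}$. The vectors of $V$ that vanish on $U$ form a subspace of dimension $s-\rank U$, whose support has size at most $d-|U|$. As $V$ is balanced, $d-|U|\ge w(s-\rank U)$. Equivalently,
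\begin{equation}\label{EqRank}
s|U|\le d\rank U.
\end{equation}
The matroid partition theorem \cite{Edm65} says that a finite family of vectors splits into $d$ linearly independent subfamilies, provided that the size of each subfamily is at most $d$ times its rank. By \eqref{EqRank} it applies to the family made of $s$ copies of each $a_i$. This family has $sd$ members in $\bQ^s$, so every part is a basis. We obtain index sets $B_1,\ldots,B_d$ of bases such that each $i$ lies in exactly $s$ of them.

Condition on the samples before the noise is applied. All the bits are then independent, and the characteristic function of each has modulus $\phi_\eta$. By Fourier inversion and H\"older's inequality, the probability that the $s$ equations hold in a given coordinate is at most
\begin{align*}
\int_{[0,1]^s}\prod_{i=1}^d\phi_\eta(a_i\cdot\theta)\,d\theta
&=\int_{[0,1]^s}\prod_{l=1}^d\prod_{i\in B_l}\phi_\eta(a_i\cdot\theta)^{1/s}\,d\theta\\
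&\le\prod_{l=1}^d\Big(\int_{[0,1]^s}\prod_{i\in B_l}\phi_\eta(a_i\cdot\theta)^{w}\,d\theta\Big)^{1/d}
=2^{-sF_\eta(w)}.
\end{align*}
The last equality holds because a nonsingular integer matrix preserves Haar measure on the torus. By Lemma \ref{LemmaF}(1), $sF_\eta(w)=dF_\eta(w)/w\ge dF_\eta(t)/t$. Multiplying over the $n_0$ coordinates finishes the proof.
\end{proof}

\section{Random coding for $B_h[g]$-code}
\subsection{Rate of random coding}
Affinely independent patterns give a system of small width simply because they give many equations. The following lemma deals with dependent patterns. A \emph{circuit} is a minimal affinely dependent set of patterns. It has at least three members.

\begin{lemma}\label{LemmaCircuit}
A circuit $\cS$ with $q$ members splits into two nonempty parts that have the same union of supports. Moreover,
\[
w(V(\cS))\le\frac{\lfloor q/2\rfloor}{q-2}\,h.
\]
This is at most $h$ for all $q\ge3$, and at most $0.9h$ for $q\ge5$.
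\end{lemma}
\begin{proof}
Take a dependence $\sum_{c\in\cS}\lambda_cc=0$ with $\sum_c\lambda_c=0$. By minimality no $\lambda_c$ is zero. Split $\cS$ according to the sign of $\lambda_c$. Patterns are non-negative, so the two parts have the same union of supports. The smaller part shows that this union has size at most $\lfloor q/2\rfloor h$. Finally, $\dim V(\cS)=q-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmUniform}]
Let $\cA$ be uniform on $\{0,1\}$. Put $D=(g+1)h$, $t=D/g$ and $r=gF(t)/(D-1)$. Let $\cV$ consist of $V_=$ and the systems $V(\cS)^\circ$, where $\cS$ runs over the sets of patterns in $\bZ^D$ with $w(V(\cS))\le t$. Each $V\in\cV$ is balanced, with $w(V)\le t$ and $d(V)\le D$. Lemma \ref{LemmaAnti} gives
\[
-\log p(V)\ge d(V)\frac{F(t)}t\ge(d(V)-1)\frac D{D-1}\cdot\frac{F(t)}t=(d(V)-1)r.
\]
By Lemma \ref{LemmaDelete} there are codes of rate $r-o(1)$ that contain no member of $\cV$.

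Suppose that, in such a code, some vector has $g+1$ representations. They involve at most $D$ codewords, so they give a set $\cT$ of $g+1$ patterns in $\bZ^D$. If $\cT$ is affinely independent, take $\cS=\cT$, so that $w(V(\cS))\le D/g=t$. Otherwise take a circuit $\cS\sse\cT$, so that $w(V(\cS))\le h\le t$ by Lemma \ref{LemmaCircuit}. In both cases the code contains $V(\cS)^\circ\in\cV$, a contradiction.

Hence $R_h^*[g]\ge r$. The second assertion follows from $F(t)\ge F(h)$.
\end{proof}

\subsection{Suboptimality of counting whole configurations}\label{SecCompare}
We now compare our bounds with \cite[Theorem 4.4]{Gu18}. A configuration is a matrix with $g+1$ columns and at most $h$ rows, whose entries are chosen, with repetition allowed, from a supply of independent fair bits. The columns must be distinct as multisets of variables, and no variable may occur in all of them. If a configuration has $d$ distinct variables and its column sums agree with probability $p$, assign to it the value $(-\log p)/(d-1)$. The bound $G_h(g)$ is the least such value.

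\begin{prop}\label{PropCompare}
\leavevmode
\begin{enumerate}
\item If $g\le2^h$, then $G_h(g)\le\big(F(2h)+\lceil\log g\rceil\big)/(2h-1)$.
\item As $h\to\infty$, we have $hG_h(g)\le L(h)+o(1)$ uniformly in $g\ge1$.
\end{enumerate}
\end{prop}
\begin{proof}
For (1) we adapt the example in \cite[Section 4.2]{Gu18}. Let $j=\lceil\log g\rceil$. Take one column $(a_1,\ldots,a_h)$. Add $g$ distinct columns, each obtained from $(b_1,\ldots,b_h)$ by replacing $b_i$ with $b_i'$ for $i$ in some subset of $\{1,\ldots,j\}$. The column sums agree if $\sum a_i=\sum b_i$ and $b_i=b_i'$ for all $i\le j$. So $p\ge2^{-F(2h)-j}$, while $d\ge2h$.

For (2), take $h$ rows and let all variables be distinct. Then $d=(g+1)h$ and $p\ge b^{g+1}$, where $b=2^{-h}\binom h{\lfloor h/2\rfloor}$. Hence $hG_h(g)\le\frac{2h}{2h-1}\log\frac1b=L(h)+o(1)$.
\end{proof}

\begin{coro}\label{CoroCompare}
For all sufficiently large $h$ and every $g\ge2$, Theorem \ref{ThmUniform} or Theorem \ref{ThmMain} gives a rate strictly larger than $\max_{g'\le g}G_h(g')$.
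\end{coro}
\begin{proof}
If $g<C\log h$, then Proposition \ref{PropCompare}(1) gives $hG_h(g')\le(\frac14+o(1))\log h$ for $g'\le g$, while Theorem \ref{ThmUniform} gives a sum rate of at least $(\frac13-o(1))\log h$. If $g\ge C\log h$, compare Proposition \ref{PropCompare}(2) with Theorem \ref{ThmMain}.
\end{proof}

\section{Changing distribution}
In this section we prove Theorem \ref{ThmMain}. We first reduce it to a problem about min-entropy, and then construct a suitable distribution.

\subsection{Rate of random coding with a noisy distribution}
\begin{thm}\label{ThmGeneral}
Let $h\ge3$ and $K\ge2$ be integers and let $r>0$. Let $X_1,X_2,\ldots$ be independent samples from an $\eta$-noisy distribution $\cA$ on $\{0,1\}^{n_0}$. Suppose that
\begin{enumerate}
\item[(a)] $F_\eta(0.9h)\ge0.9hr$;
\item[(b)] $H_\infty(b_1X_1+\cdots+b_jX_j)\ge n_0jr$ for all $j\ge1$ and all positive integers $b_1,\ldots,b_j$ with sum at most $h$.
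\end{enumerate}
Then $R_h^*[114K]\ge(1-\frac1K)r$.
\end{thm}

Condition (b) will ensure that the representations of any one vector use fewer than $Kh$ codewords. By itself this would allow a list of size exponential in $h$. The next lemma reduces the size to $O(K)$.

\begin{lemma}\label{LemmaList}
Let $K\ge2$, and let $\cT$ be a set of patterns in $\bZ^{Kh}$. Suppose that $w(V(\cS))>0.9h$ for every $\cS\sse\cT$ with $|\cS|\ge2$. Then $|\cT|\le114K$.
\end{lemma}
\begin{proof}
Say that $c'$ is \emph{close to} $c$ if $|\supp c'\setminus\supp c|\le h/2$. Fix $c\in\cT$, and let $\cT_c$ be the set of members of $\cT$ that are close to $c$. It includes $c$.

If $c$ and three other members of $\cT_c$ were affinely independent, their system would have width at most $(h+3h/2)/3<0.9h$. So the real affine span of $\cT_c$ has dimension at most $2$. The hypothesis for $|\cS|=2$ shows that distinct members of $\cT$ are at $\ell_1$-distance more than $0.9h$. They are also at distance at most $2h$. Inside the affine span, the $\ell_1$-balls of radius $0.45h$ around the points of $\cT_c$ are therefore disjoint, and they lie in the ball of radius $2.45h$ around $c$. Comparing volumes gives $|\cT_c|\le(49/9)^2<30$.

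Join two distinct members of $\cT$ if either is close to the other. This graph has at most $28|\cT|$ edges. By Tur\'an's theorem, there is a set $\cT'\sse\cT$ that spans no edge and has $|\cT'|\ge|\cT|/57$.

We claim that $\cT'$ is affinely independent. Otherwise it contains a circuit, which has at most four members by Lemma \ref{LemmaCircuit} and the hypothesis. One part of this circuit has at most two members, and their supports cover the support of any $c'$ in the other part. One of them covers at least half of $\supp c'$, so $c'$ is close to it. This contradicts the choice of $\cT'$.

The hypothesis now gives $0.9h(|\cT'|-1)<Kh$. So $|\cT'|\le2K$ and $|\cT|\le114K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmGeneral}]
We use patterns in $\bZ^{(K+1)h}$. Call a set of patterns a \emph{chain} if the union of their supports has size at least $Kh$, and they can be ordered so that each support has a point outside all the earlier ones. Let $\cV$ consist of
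\begin{enumerate}
\item $V_=$, and the systems $V(\cS)^\circ$ for all $\cS$ with $w(V(\cS))\le0.9h$;
\item the systems $V(\cS)$ for all chains $\cS$.
\end{enumerate}
For a system of the first kind, Lemma \ref{LemmaAnti} and (a) give $p(V)\le2^{-n_0rd(V)}$.

Now let $\cS=\{c_0,\ldots,c_l\}$ be a chain whose supports cover $u\ge Kh$ points. Reveal the variables in $\supp c_0$, then the new variables in $\supp c_1$, and so on. Suppose that $c_i$, with $i\ge1$, has $j_i$ new variables. The equation $c_i-c_0$ prescribes the value of a combination of these variables, with positive integer coefficients of sum at most $h$. By (b), it holds with conditional probability at most $2^{-n_0j_ir}$. Since $j_1+\cdots+j_l\ge u-h\ge(1-\frac1K)u$ and $u\ge d(V(\cS))$, we get
\[
p(V(\cS))\le2^{-n_0(1-1/K)r\,d(V(\cS))}.
\]

Lemma \ref{LemmaDelete} gives codes of rate $(1-\frac1K)r-o(1)$ that contain no member of $\cV$. Fix such a code and a vector $y$. Suppose that the representations of $y$ involve at least $Kh$ codewords. Select representations one at a time, each with a new codeword, until at least $Kh$ codewords have appeared. At that moment fewer than $(K+1)h$ have appeared, so we have found a chain whose system is contained in the code. This is impossible.

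Thus the representations of $y$ form a set of patterns in $\bZ^{Kh}$. The code contains no system of the first kind, so Lemma \ref{LemmaList} applies, and $y$ has at most $114K$ representations.
\end{proof}

\subsection{Increasing min-entropy}
Let $M$ be a Hadamard matrix of order $m=2k$, that is, a $\pm1$ matrix with $MM^{\mathsf T}=mI$. Put
\[
\rho=\sqrt{2/3},\qquad\eta=(1-\rho)/2.
\]
Let $\cA_M$ be the distribution of a uniformly random row of $M$ after each sign is flipped independently with probability $\eta$. We identify $\{\pm1\}^m$ with $\{0,1\}^m$ by the usual affine map, which does not change the min-entropy of a sum. Then $\cA_M$ is $\eta$-noisy.

\begin{prop}\label{PropHadamard}
If $k$ is sufficiently large and $X_1,\ldots,X_k$ are independent samples from $\cA_M$, then
\[
H_\infty(X_1+\cdots+X_k)\ge m\,(L(k)+0.115).
\]
\end{prop}

The uniform distribution gives only $m(L(k)+o(1))$. The reason for taking $m=2k$ is that each row is then chosen $\frac12$ times on average, but always an integer number of times. So, before the noise is applied, the sum never comes close to its mean. The noise smooths out the atoms of this sum.

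We need two lemmas.

\begin{lemma}\label{LemmaLocal}
Let $S$ be a sum of $k$ independent $\pm1$ variables, each with mean $\rho$ or $-\rho$. As $k\to\infty$, uniformly in the signs of the means and in $s\in\bZ$,
\[
\bP(S=s)\le(1+o(1))\sqrt{\frac6{\pi k}}\left(\exp\Big(-\frac{3(s-\bE S)^2}{2k}\Big)+k^{-2}\right).
\]
\end{lemma}
\begin{proof}
Put $x=s-\bE S$. If $|x|>k^{0.6}$, Hoeffding's inequality gives $\bP(S=s)\le\exp(-k^{0.2}/2)$, which is at most $k^{-3}$ for large $k$.

Otherwise let $\tau=3x/k=O(k^{-0.4})$, and let $\bP_\tau$ be the probability measure with density proportional to $e^{\tau S}$. Each summand is bounded and has variance $\frac13$, so $\ln\bE e^{\tau(S-\bE S)}=k\tau^2/6+O(k|\tau|^3)$. Therefore
\begin{align*}
\bP(S=s)&=e^{-\tau x}\,\bE e^{\tau(S-\bE S)}\,\bP_\tau(S=s)\\
&=\exp\Big(-\frac{3x^2}{2k}+O(k^{-0.2})\Big)\bP_\tau(S=s).
\end{align*}
Fix $0<v<\frac13$. Under $\bP_\tau$ the summands are still independent, and for large $k$ each has variance at least $v$. Fourier inversion for the integer $(S+k)/2$ and Lemma \ref{LemmaF}(2) give
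\[
\bP_\tau(S=s)\le\int_0^1(1-v\sin^2\pi\theta)^{k/2}\,d\theta=(1+o(1))\sqrt{\frac2{\pi vk}}.
\]
Letting $v\to\frac13$ proves the lemma.
\end{proof}

\begin{lemma}\label{LemmaTheta}
For every $u\in\bR$, we have $\sum_{a\ge0}e^{-2(u-a)^2}/a!\le1.2423$.
\end{lemma}
\begin{proof}
Since $1/a!\le\frac12$ for $a\ge2$, the sum is at most
\[
\frac12\Big(e^{-2u^2}+e^{-2(u-1)^2}\Big)+\frac12\sum_{a\in\bZ}e^{-2(u-a)^2}.
\]
With $u=\frac12+z$, the expression in parentheses is $2e^{-1/2}e^{-2z^2}\cosh2z\le2e^{-1/2}<1.2131$. By Poisson summation, the sum over $\bZ$ is a periodic function of $u$ with positive Fourier coefficients. So it is largest at $u=0$, where it equals $1+2e^{-2}+2e^{-8}+\cdots<1.2714$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropHadamard}]
Let $S=X_1+\cdots+X_k$, in the $\pm1$ notation. Let $\nu_i$ be the number of samples that use row $i$ of $M$, and put $T=M^{\mathsf T}\nu$. Given the chosen rows, the coordinates $S_j$ are independent. Each is a sum as in Lemma \ref{LemmaLocal}, with mean $\rho T_j$. So for every $s\in\bZ^m$,
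\begin{equation}\label{EqProduct}
\bP(S=s)\le\Big((1+o(1))\sqrt{\tfrac6{\pi k}}\Big)^m\,\bE\prod_{j=1}^m(\alpha_j+k^{-2}),
\end{equation}
where $\alpha_j=\exp\big(-\frac3{2k}(s_j-\rho T_j)^2\big)$.

We first remove the terms $k^{-2}$. Define
\[
Q=\sup_{y\in\bR^m}\bE\exp\Big(-\frac3{2k}\|y-\rho T\|_2^2\Big).
\]
Let $J\sse\{1,\ldots,m\}$. The vector $(T_j)_{j\in J}$ has at most $(k+1)^{|J|}$ possible values. For each such value $z$, let $y^z$ agree with $\rho z$ on $J$ and with $s$ outside $J$. Then
\[
\prod_{j\notin J}\alpha_j\le\sum_z\exp\Big(-\frac3{2k}\|y^z-\rho T\|_2^2\Big),
\]
because the term $z=(T_j)_{j\in J}$ equals the left side. Hence $\bE\prod_{j\notin J}\alpha_j\le(k+1)^{|J|}Q$. Expanding the product gives
\begin{equation}\label{EqExpand}
\bE\prod_{j=1}^m(\alpha_j+k^{-2})\le\sum_Jk^{-2|J|}(k+1)^{|J|}Q=\Big(1+\frac{k+1}{k^2}\Big)^mQ.
\end{equation}

Next we bound $Q$. Any $y\in\bR^m$ can be written as $\rho M^{\mathsf T}u$ with $u\in\bR^m$. By orthogonality,
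\[
\frac3{2k}\|y-\rho T\|_2^2=\frac{3\rho^2m}{2k}\|u-\nu\|_2^2=2\|u-\nu\|_2^2.
\]
The vector $\nu$ is multinomial. Dropping the constraint on its coordinate sum and using Lemma \ref{LemmaTheta}, we obtain
\[
\bE e^{-2\|u-\nu\|_2^2}
=\frac{k!}{m^k}\sum_{\substack{a\in\bZ_{\ge0}^m\\a_1+\cdots+a_m=k}}\prod_{i=1}^m\frac{e^{-2(u_i-a_i)^2}}{a_i!}
\le\frac{k!}{m^k}\,1.2423^m.
\]
Since $m=2k$, Stirling's formula gives $k!/m^k=O(\sqrt k)\,(2e)^{-m/2}$. Combining this with \eqref{EqProduct} and \eqref{EqExpand},
\[
\max_s\bP(S=s)^{1/m}\le(1+o(1))\sqrt{\frac2{\pi k}}\cdot1.2423\sqrt{\frac3{2e}}.
\]
Finally, $\sqrt{2/(\pi k)}=2^{-L(k)}$ and $1.2423\sqrt{3/(2e)}<0.923<2^{-0.115}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmMain}]
Paley \cite{Pal33} constructed a Hadamard matrix of order $q+1$ for every prime $q\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, for large $h$ there is a Hadamard matrix $M$ of order $m=2k$ with $0.997h\le k\le0.998h$. We apply Theorem \ref{ThmGeneral} with $\cA=\cA_M$, $n_0=m$ and
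\[
r=\frac{L(h)+0.112}h.
\]
Both $F_\eta(0.999h)$ and $hr$ equal $\frac12\log h+O(1)$. So for large $h$,
\begin{equation}\label{EqSlack}
\frac{F_\eta(0.999h)}{0.999h}\ge r.
\end{equation}
By Lemma \ref{LemmaF}(1), this implies condition (a).

For condition (b), let $b_1,\ldots,b_j$ be positive integers with sum at most $h$. The span of $(b_1,\ldots,b_j)$ is a balanced system of width $j$. If $j\le0.999h$, then (b) follows from Lemma \ref{LemmaAnti} and \eqref{EqSlack}. If $j>0.999h$, then at least $2j-h\ge k$ of the $b_i$ equal $1$. Adding an independent variable cannot decrease min-entropy, so Proposition \ref{PropHadamard} gives
\[
H_\infty\Big(\sum_ib_iX_i\Big)\ge m\Big(L(h)+\frac12\log0.997+0.115\Big)\ge mhr\ge mjr.
\]

Now take $K=\lceil2000hr\rceil$. Theorem \ref{ThmGeneral} yields
\[
hR_h^*[114K]\ge hr-\frac1{2000}>L(h)+\frac19.
\]
We have $114K=O(\log h)$, and $R_h^*[g]$ is non-decreasing in $g$. The theorem follows.
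\end{proof}

\subsection{Two users}\label{SecTwo}
Theorem \ref{ThmMain} concerns large $h$. For $h=2$, a distribution on three bits already suffices to pass the optimal rate of unique decoding.

\begin{prop}
For every $g\ge1$,
\[
R_2^*[g]\ge\frac{2g}{2g+1}\cdot\frac{\log(25/2)}6.
\]
In particular, $R_2^*[10]>0.578$ and $\lim_{g\to\infty}R_2^*[g]>0.607$.
\end{prop}
\begin{proof}
Let $\cA$ be uniform on $\{000,100,010,001,111\}$, and put $\beta=\frac12\log\frac{25}2$. The $15$ unordered pairs from this set, with repetition allowed, have distinct sums. So $H_\infty(X_1+X_2)=2\beta$, and $H_\infty(2X_1)=\log5>\beta$.

For $h=2$, distinct representations of a vector share no codeword. It is therefore enough to exclude $V_=$ and the systems $V(\cS)$, where $\cS$ consists of $g+1$ patterns in $\bZ^{2g+2}$ with disjoint supports. Put $d=d(V(\cS))$ and reveal the variables one pattern at a time. If some pattern has support of size $1$, start with it; this gives $p(V(\cS))\le2^{-\beta(d-1)}$. Otherwise $d=2g+2$ and $p(V(\cS))\le2^{-2g\beta}$. Also $p(V_=)=\frac15<2^{-\beta}$. So Lemma \ref{LemmaDelete} applies with $n_0=3$ and $r=\frac{2g}{2g+1}\cdot\frac\beta3$.
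\end{proof}

Since $R_2^*\le0.5753$ by \cite{CLZ01}, we conclude that $R_2^*[10]>R_2^*$.

\section{Upper bounds}
In this section we prove Theorem \ref{ThmUpper}. Let $\cC\sse\{0,1\}^n$ be a code of size $N\ge1$. For an integer $a\ge0$, put
\[
f(\theta)=\frac1N\sum_{x\in\cC}e^{2\pi ix\cdot\theta},\qquad W_a(\theta)=\prod_{j=1}^n\cos^{2a}\pi\theta_j.
\]
All integrals are over $[0,1]^n$. The following lemma is Polyanskiy's argument from \cite[Proposition 3.8]{Gu18} with a weight inserted.

\begin{lemma}\label{LemmaSym}
For $t\ge1$, we have $\int|f|^tW_a\ge2^{-nF(t+2a)}$.
\end{lemma}
\begin{proof}
Flipping coordinate $j$ of every codeword changes $|f|$ by the substitution $\theta_j\mapsto-\theta_j$. This preserves the norm of $f$ in $L^t(W_a\,d\theta)$. The average of the $2^n$ functions obtained by flipping subsets of the coordinates is the characteristic function of the uniform distribution. Its modulus is $\prod_j|\cos\pi\theta_j|$. The lemma follows from Minkowski's inequality.
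\end{proof}

\subsection{Arbitrary list size}
\begin{proof}[Proof of Theorem \ref{ThmUpper}(1)]
Let $\cC$ be a $B_h[g]$-code, and let $Y$ be the sum of $h$ independent uniform codewords. Every atom of $Y$ has mass at most $g\,h!/N^h$. By Parseval's identity and Lemma \ref{LemmaSym},
\[
\frac{g\,h!}{N^h}\ge\sum_y\bP(Y=y)^2=\int|f|^{2h}\ge2^{-nF(2h)}.
\]
Letting $n\to\infty$ gives $hR_h^*[g]\le F(2h)$. The other inequality is Lemma \ref{LemmaF}(3).
\end{proof}

\subsection{Unique decoding}
The $B_h$-property bounds the number of ways to write a vector as a signed sum of distinct codewords. This is the step that is special to $g=1$.

\begin{proof}[Proof of Theorem \ref{ThmUpper}(2)]
Suppose first that $h=2l$ is even, and let $\cC$ be a $B_h$-code. Let $\kappa(z)$ be the number of tuples $(x_1,\ldots,x_l,y_1,\ldots,y_l)$ of $h$ distinct codewords with $\sum x_i-\sum y_i=z$. If $(x,y)$ and $(x',y')$ are two such tuples, then $\sum x_i+\sum y_i'=\sum x_i'+\sum y_i$, so the two sides consist of the same multiset. No $x_i$ occurs among the $y_j$, so $x'$ is a permutation of $x$, and then $y'$ is a permutation of $y$. Thus $\kappa(z)\le(l!)^2$.

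Put $P(\theta)=\sum_z\kappa(z)e^{2\pi iz\cdot\theta}$, which is real because $\kappa(-z)=\kappa(z)$. The Fourier coefficients of $W_a$ are non-negative, and their sum is $W_a(0)=1$. Hence
\begin{equation}\label{EqWindow}
\int PW_a\le(l!)^2.
\end{equation}

By M\"obius inversion on set partitions, $P$ is a linear combination of terms indexed by the partitions of the $h$ positions, with coefficients that depend only on the partition. In the term of a partition, positions in the same block carry the same codeword, and there is no other restriction. This term is a product over the blocks. A singleton contributes a factor of modulus $N|f|$, and any other block contributes a factor of modulus at most $N$. The partition into singletons gives $(N|f|)^h$, with coefficient $1$. Any other partition has $j\le h-2$ singletons and at most $(h-j)/2$ further blocks, so its term has modulus at most $(N|f|)^j(\sqrt N)^{h-j}$. By Young's inequality for products,
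\[
P\ge\frac12(N|f|)^h-C_hN^{h/2},
\]
where $C_h$ depends only on $h$.

Let $a\ge1$. Integrate against $W_a$, and use \eqref{EqWindow}, Lemma \ref{LemmaSym} and $\int W_a=2^{-nF(2a)}$. We get
\[
\frac12N^h2^{-nF(h+2a)}\le(l!)^2+C_hN^{h/2}2^{-nF(2a)}.
\]
One of the two terms on the right is at least half of the left side. Letting $n\to\infty$,
\[
hR_h^*\le\max\big\{F(h+2a),\ 2F(h+2a)-2F(2a)\big\}.
\]
Take $a=\lceil h^{2/3}\rceil$. The first entry is $L(h)+o(1)$, and the second is $\frac13\log h+O(1)$. This proves the bound for even $h$.

For odd $h$, a $B_h$-code is also a $B_{h-1}$-code. So $hR_h^*\le\frac h{h-1}\big(L(h-1)+o(1)\big)=L(h)+o(1)$.
\end{proof}

\end{document}
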